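# Bias-aware meta-regression and network meta-analysis: a cube-root law for reporting a single fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias-aware meta-analysis allows every study to have a fixed, unknown, bounded bias. With several parameters, the best estimator of each contrast is known up to a small constant, but these estimators contradict one another: they do not come from any single fitted model. Without bias, weighted least squares is optimal for all contrasts at once. We determine what replaces this property under bounded bias.

For every design with $p$ parameters, there is one fit whose error for every linear contrast is within a factor of order $p^{1/3}$ of the minimax error for that contrast. Conversely, there are designs in which every fit loses a factor $p^{1/3}$, up to a logarithm. For linear fits, the corresponding factor is $p^{1/2}$. The upper bound holds in every Gaussian model with a convex parameter set. For pairwise comparisons in a network of $n$ treatments, with a common bias bound and standard errors at most a fixed multiple of it, the worst-case factor has exact order $(\log n)^{1/3}$. These losses require both bias and noise: with either alone, the factor is at most two.

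## 1 Introduction to bias-aware evidence synthesis

### 1.1 Literature review and critiques

Fixed-effect meta-analysis (FEMA) takes the studies to be unbiased, and random-effects meta-analysis (REMA) takes their biases to have mean zero. Zou and Ding (2026) proposed bias-aware meta-analysis (BAMA), which only bounds the biases. In their model with one target effect, the analyst keeps the FEMA estimate and widens its confidence interval. They left network meta-analysis for later work.

Many syntheses have more than one target. A meta-regression predicts the effect in many populations. A network meta-analysis reports a table of pairwise comparisons, in which A versus C must equal A versus B plus B versus C (Lu and Ades, 2006; Rücker, 2012). Both report one fitted parameter vector and read all contrasts from it. We call such a report *coherent*.

The optimality theory for bounded bias treats one contrast at a time. Sacks and Ylvisaker (1978) derived minimax linear estimators in approximately linear models, and Donoho (1994) showed that such estimators are nearly minimax among all estimators. Armstrong and Kolesár (2021) developed the corresponding confidence intervals for moment models. When each bias is bounded separately, the optimal weights depend on the contrast, and the resulting report is not coherent.

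Three other lines of work are close to this problem. Bickel and Ritov (2003) asked when one nonparametric estimator can be plugged into many functionals efficiently, and showed that this fails for very large classes of functionals. Juditsky and Nemirovski (2018, 2020) constructed nearly minimax estimators of a vector under a given norm, which need not be accurate for each contrast. In misspecified linear models, least squares can amplify the bias by a factor $\sqrt p$, and a suitable weighting does no worse (Du et al., 2020; Lattimore et al., 2020; Maran and Szepesvári, 2026). To our knowledge, $\sqrt p$ is the best general guarantee available for a coherent report.

### 1.2 Our contributions and paper organization

We define the *coherence factor* of a design as the smallest $K$ for which a single fit is within a factor $K$ of minimax for every contrast. We prove three results.

First, $K\le Cp^{1/3}$ for all covariates, variances, bias bounds and numbers of studies. The same proof covers any convex Gaussian model, so it gives a simultaneous version of Donoho's theorem.

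Second, the exponent $1/3$ cannot be improved, even with independent studies and a common bias bound at any prescribed bias level.

Third, for pairwise comparisons in a network, the same law holds with $\log n$ in place of $p$. Here the upper and lower bounds match up to a constant. In particular, there are networks in which every coherent table estimates some comparison much less accurately than a single head-to-head trial does.

Section 2 introduces the model and reviews what standard arguments give. Section 3 treats meta-regression, and Section 4 treats networks. Section 5 discusses practice, and Section 6 concludes. The supplementary material contains the result for general models and all proofs. Throughout, $c$ and $C$ denote positive universal constants.

## 2 BAMA with many parameters: review and critiques

### 2.1 Basic framework

**Assumption 1 (BAMA regression model).** The study estimates are independent, with
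$$
\hat\tau_j\sim N(x_j^\top\theta+\Delta_j,\ \sigma_j^2),\qquad |\Delta_j|\le B_j\qquad (j=1,\ldots,J).
$$
The parameter $\theta\in\mathbb R^p$ and the biases $\Delta_j$ are fixed and unknown. The design $(x_j,\sigma_j,B_j)_{j\le J}$ is known, $\sigma_j>0$, and the $x_j$ span $\mathbb R^p$.

The design has *bias level* $b$ if $B_j=b\sqrt J\,\sigma_{\rm FE}$ for all $j$, where $\sigma_{\rm FE}^{-2}=\sum_j\sigma_j^{-2}$. The model of Zou and Ding (2026) is the case with $p=1$, $x_j=1$ and bias level $b$.

For an estimator $T$ of the contrast $v^\top\theta$, define
$$
\operatorname{risk}(T;v)=\sup_{\theta,\Delta}\{\mathbb E(T-v^\top\theta)^2\}^{1/2},\qquad R(v)=\inf_T\operatorname{risk}(T;v).
$$

### 2.2 One contrast at a time

The best linear estimator $\sum_jF_j\hat\tau_j$ of $v^\top\theta$ has risk
$$
R_{\rm L}(v)=\min_{F:\ \sum_jF_jx_j=v}\Big\{\Big(\sum_jB_j|F_j|\Big)^2+\sum_j\sigma_j^2F_j^2\Big\}^{1/2}.
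$$
Donoho (1994) proved that, for a linear functional in a Gaussian linear model with a convex parameter set, the minimax mean squared error of affine estimators is at most $1.25$ times that of all estimators. By symmetry the intercept can be taken to be zero here, so
$$
R(v)\le R_{\rm L}(v)\le 1.12\,R(v).\tag{1}
$$

These estimators are incoherent already with three treatments. Suppose each pair is compared in one study, with standard error $\sigma$ and bias bound $b\sigma$. Putting weight $u\in[0,1]$ on the indirect comparison gives maximum mean squared error
$$
\sigma^2\{b^2(1+u)^2+(1-u)^2+2u^2\},
$$
which is minimized at $u=(1-b^2)_+/(3+b^2)$. The sum of the three optimal estimates around the triangle is $1-3u$ times the sum of the study estimates. It vanishes identically only when $b=0$.

### 2.3 The coherence factor

Define
$$
K=\inf_{\hat\theta}\ \sup_{v\ne0}\ \frac{\operatorname{risk}(v^\top\hat\theta;v)}{R(v)},
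$$
and let $K_{\rm L}$ be the same infimum over linear estimators. The supremum over $v$ is outside the expectation. Thus $K$ involves no adjustment for multiple comparisons.

Without bias, weighted least squares gives $K=1$. Without noise, any $\hat\theta$ compatible with the data gives $K\le2$ (Micchelli and Rivlin, 1977). With both, standard arguments give the following.

**Proposition 1.** *Suppose Assumption 1 holds.*

*(a) We have $K_{\rm L}\le1.12\sqrt p$, and $K_{\rm L}\ge c\sqrt p$ for some designs.*

*(b) For any $N$ prespecified contrasts, one fit has risk at most $C\{\log(2N)\}^{1/2}R(v)$ for each of them.*

Part (a) is a form of the projection bound of Kadec and Snobar (1971). Part (b) uses the polyhedral estimator of Juditsky and Nemirovski (2020). Applied to a net of all contrasts, it again gives $\sqrt p$.

## 3 Bias-aware meta-regression

### 3.1 One fit for all contrasts

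**Theorem 1 (Upper bound).** *Under Assumption 1, there is an estimator $\hat\theta$ with the following properties.*

*(a) For every $v\neq0$ and every $(\theta,\Delta)$ in the model,*
$$
\mathbb E\exp\left\{\frac{|v^\top(\hat\theta-\theta)|}{18\,R_{\rm L}(v)}\right\}\le\exp(15p^{1/3}).
$$

*(b) For every $v$, $\operatorname{risk}(v^\top\hat\theta;v)\le Cp^{1/3}R(v)$. Hence $K\le Cp^{1/3}$.*

*(c) For every $v$ and $\zeta\in(0,1)$, the interval*
$$
v^\top\hat\theta\pm18R_{\rm L}(v)\{15p^{1/3}+\log(1/\zeta)\}
$$
*has coverage at least $1-\zeta$.*

By Proposition 1(a), no linear estimator has property (b) for all designs. This includes FEMA, and REMA with any prespecified between-study covariance. The proof reconciles the contrast-specific estimates using weights that depend on the data. The weights are posterior probabilities under a prior on both the bias and the contrast to be evaluated.

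The exponent has a simple explanation. An obstruction to coherence is a distribution on contrasts, scaled to have unit risk, that average to zero while their estimates average to $K$. The sum of $k$ estimates drawn from it is about $kK$. The sum of the $k$ contrasts also has a direct estimator with bias of order $k$, whose noise is of order $\sqrt{kp}$ uniformly over all such sums. The difference between the two estimators is an estimator of zero with bias of order $k$. The key fact is that each posterior draw can shift this difference only by an amount of the order of its bias. Therefore
$$
kK\lesssim k^2+\sqrt{kp},
$$
and $k\asymp p^{1/3}$ gives the result.

**Remark 1 (Beyond BAMA).** The proof uses neither the independence of the studies nor the shape of the bias set. Theorem A.1 covers correlated studies, arbitrary convex restrictions on $(\theta,\Delta)$, and the limiting experiment of Armstrong and Kolesár (2021). There, $p$ is the dimension of the target, and nuisance parameters do not count.

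### 3.2 The exponent cannot be improved

**Theorem 2 (Lower bound).** *Fix $b>0$. The following hold for all sufficiently large $p$.*

*(a) There is a design with $p$ parameters and bias level $b$ for which*
$$
K\ge\frac{c\,p^{1/3}}{(\log p)^{7/6}}.
$$

*(b) There is a design with $p$ parameters, $\sigma_j=1$ and $B_j=b$ such that, for every estimator $\hat\theta$, some study $j$ and some $(\theta,\Delta)$ in the model satisfy*
$$
\mathbb P\{|x_j^\top(\hat\theta-\theta)|\ge c\min(b,1)\,p^{1/4}\}\ge2/5 .
$$

By Theorems 1(b) and 2(a), the worst-case coherence factor is $p^{1/3+o(1)}$.

In the design for part (a), some studies measure the sum of two vector effects, and others measure contrasts of each effect. A coherent fit must divide the observed sum between the two effects. One family of contrasts requires that the sum be attributed to the first effect, and another family requires the opposite. The noise prevents the fit from recognizing which requirement applies.

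Part (b) has a smaller exponent but holds with constant probability, so it also applies to confidence intervals. Any 95% intervals that contain the fitted values must sometimes have length at least of order $p^{1/4}$. Study $j$ alone gives an interval of constant length.

## 4 Bias-aware network meta-analysis

**Assumption 2 (Network BAMA model).** There are $n\geq2$ treatments with effects $\theta_1,\ldots,\theta_{n-1}$ and $\theta_n=0$. Assumption 1 holds with $x_j^\top\theta=\theta_{s_j}-\theta_{t_j}$, where study $j$ compares treatments $s_j$ and $t_j$. The graph of comparisons is connected.

Write $R(s,t)$ for the minimax risk of $\theta_s-\theta_t$.

**Theorem 3 (Pairwise comparisons).** *Suppose Assumption 2 holds.*

*(a) For every $\delta>0$, there is an estimator $\hat\theta$ such that $\hat\theta_s-\hat\theta_t$ has risk at most $C(\log n)^{1/3}\delta$ for every pair with $R(s,t)\le\delta$.*

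*(b) If $B_j=B$ and $\sigma_j\le\kappa B$ for all $j$, there is an estimator $\hat\theta$ such that $\hat\theta_s-\hat\theta_t$ has risk at most $C(1+\kappa)(\log n)^{1/3}R(s,t)$ for all pairs.*

*(c) Fix $b>0$. For all sufficiently large $n$, there is a network with $\sigma_j=1$ and $B_j=b$ such that, for every estimator $\hat\theta$, some study $j$ and some $(\theta,\Delta)$ in the model satisfy*
$$
\mathbb P\{|x_j^\top(\hat\theta-\theta)|\ge c\min(b,1)(\log n)^{1/3}\}\ge2/5 .
$$

By parts (b) and (c), at a fixed bias level and with comparable study variances, the worst-case coherence factor for pairwise comparisons has exact order $(\log n)^{1/3}$. Part (a) puts no restriction on the variances or the bias bounds.

Under FEMA, the network estimate of a comparison is never less accurate than any one trial of that comparison. By part (c), no coherent method has this property under BAMA, even up to a constant, since the trial alone has risk $(1+b^2)^{1/2}$. This applies to Bayesian and robust methods as well as to least squares.

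## 5 Practical recommendations

If one contrast is of primary interest, we recommend the estimator that attains $R_{\rm L}(v)$, with its own bias-aware interval.

If a coherent table is required, we recommend reporting $R_{\rm L}(v)$ next to each entry, so that readers can see what accuracy was available separately. The fit in Proposition 1(b) is computable by linear programming from the contrast-specific estimates.

Theorems 1 and 3 describe the limits of coherent reporting rather than procedures for routine use. Their estimators come from a minimax argument, and we have not optimized the constants.

## 6 Conclusion and future work

Under bounded bias, one fit cannot in general be optimal for all contrasts. The worst-case loss is the cube root of the dimension, up to a logarithm. For pairwise comparisons at a fixed bias level and with comparable variances, it is the cube root of $\log n$.

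Three questions remain open. The first is whether the logarithm in Theorem 2(a) can be removed, and whether polynomially many studies suffice for that bound. The second is whether the upper bounds can be attained in polynomial time. The third is whether Theorem 3(b) holds for arbitrary variances and bias bounds. In that generality, our results place the worst-case factor between $(\log n)^{1/3}$ and $(\log n)^{1/2}$.

## References

Alon, N., Hoory, S. and Linial, N. (2002). The Moore bound for irregular graphs. *Graphs and Combinatorics* 18.

Armstrong, T. B. and Kolesár, M. (2021). Sensitivity analysis using approximate moment condition models. *Quantitative Economics* 12.

Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Annals of Statistics* 31.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22, 238–270.

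Du, S. S., Kakade, S. M., Wang, R. and Yang, L. F. (2020). Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*.

Erdős, P. and Sachs, H. (1963). Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Univ. Halle* 12.

Hanner, O. (1956). Intersections of translates of convex bodies. *Mathematica Scandinavica* 4.

Juditsky, A. and Nemirovski, A. (2018). Near-optimality of linear recovery from indirect observations. *Mathematical Statistics and Learning* 1, 171–225.

Juditsky, A. and Nemirovski, A. (2020). On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics* 14.

Kadec, M. I. and Snobar, M. G. (1971). Some functionals over a compact Minkowski space. *Mathematical Notes* 10.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* 12.

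Lattimore, T., Szepesvári, C. and Weisz, G. (2020). Learning with good feature representations in bandits and in RL with a generative model. *ICML*.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Lu, G. and Ades, A. E. (2006). Assessing evidence inconsistency in mixed treatment comparisons. *Journal of the American Statistical Association* 101.

Maran, D. and Szepesvári, C. (2026). Beyond least squares: uniform approximation and the hidden cost of misspecification. arXiv:2612.22499.

Micchelli, C. A. and Rivlin, T. J. (1977). A survey of optimal recovery. In *Optimal Estimation in Approximation Theory*. Plenum.

Rücker, G. (2012). Network meta-analysis, electrical networks and graph theory. *Research Synthesis Methods* 3.

Zou, M. and Ding, P. (2026). Bias-aware meta-analysis: beyond fixed-effect and random-effects meta-analyses. arXiv:2610.32183.

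---

# Supplementary Materials

Appendix A states the upper bound for general Gaussian models. Appendix B contains the lemmas and all proofs. We write $|\cdot|$ for the Euclidean norm, $\log_+=\max(\log,0)$, and $\mathrm{KL}$ for the Kullback–Leibler divergence.

## A Additional results

Let $\mathcal M$ be any nonempty subset of $\mathbb R^J\times\mathbb R^p$. We observe $Y\sim N(\mu,I_J)$, where $(\mu,\theta)\in\mathcal M$. Define
$$
\operatorname{bias}(v,f)=\sup_{(\mu,\theta)\in\mathcal M}|f^\top\mu-v^\top\theta|,\qquad R_{\rm L}(v)^2=\min_{f\in\mathbb R^J}\{\operatorname{bias}(v,f)^2+|f|^2\}.
$$
The function $\operatorname{bias}$ is subadditive, absolutely homogeneous and lower semicontinuous. In particular, the minimum is attained.

**Theorem A.1 (General Gaussian models).** *If $0<R_{\rm L}(v)<\infty$ for all $v\ne0$, there is an estimator that satisfies the inequality in Theorem 1(a) for all $v\neq 0$ and all $(\mu,\theta)\in\mathcal M$.*

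Assumption 1 is the special case with $Y_j=\hat\tau_j/\sigma_j$ and $f_j=\sigma_jF_j$.

If $\mathcal M$ is any convex set, translate it to contain the origin. The intercept of an affine estimator is then at most its maximum bias, so dropping the intercept at most doubles the risk. Donoho's theorem gives $R_{\rm L}\le2.24R$. Hence $K\le Cp^{1/3}$ in every convex Gaussian model in which the contrasts have finite, positive minimax risk.

## B Proofs

### B.1 Lemmas

The first three lemmas are in the setting of Appendix A, with an integer $k\ge2$.

Call $(v,f)$ a *unit pair* if $\operatorname{bias}(v,f)\le1$ and $|f|\le1$. Fix a set $\mathcal V$ of unit pairs. A *finite system* consists of a finite set $\mathcal I$, a prior $\pi$ on $\mathcal I$ with full support, and elements $(v_i,f_i)\in\mathcal V$ and $(\mu_i,\theta_i)\in\mathcal M$ for each $i\in\mathcal I$.

Given a finite system, let $I\sim\pi$ and $Y\mid I\sim N(\mu_I,I_J)$. Put $\mathcal A=\mathcal I\times\{-1,1\}$. For $a=(i,\varepsilon)\in\mathcal A$, define
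$$
v_a=\varepsilon v_i,\qquad f_a=\varepsilon f_i,\qquad w_a(y)=\tfrac12\,\mathbb P(I=i\mid Y=y).
$$
A probability vector $q$ on $\mathcal A$ is *balanced* if $\sum_aq_av_a=0$. Let
$$
\Xi(y)=\max_{q\ \text{balanced}}\Big[\frac19\sum_aq_af_a^\top y-\mathrm{KL}\{q\,\|\,w(y)\}\Big].
$$

Lemma B.1 reduces the construction of an estimator to a bound on $\Xi$.

**Lemma B.1.** *Suppose $\mathbb E_\mu e^{\Xi(Y)}\le e^{7k}$ for every finite system and every $(\mu,\theta)\in\mathcal M$. Then there is an estimator $\hat\theta$ such that*
$$
\mathbb E_\mu\exp\{|v^\top(\hat\theta-\theta)|/18\}\le e^{5k}\qquad\text{for all }(v,f)\in\mathcal V,\ (\mu,\theta)\in\mathcal M .
$$

*Proof.* All estimators below take values in the span of the contrasts in $\mathcal V$.

*Step 1: a fixed prior.* For a finite system, the function
$$
S(y,\vartheta)=\sum_aw_a(y)\exp\{(f_a^\top y-v_a^\top\vartheta)/9\}
$$
is a weighted sum of hyperbolic cosines. It is strictly convex and coercive in $\vartheta$ on the span of the $v_a$. Let $\tilde\theta(y)$ be its minimizer there, which is continuous in $y$.

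Let $q_a$ be proportional to the $a$th summand at the minimizer. The first-order condition says that $q$ is balanced. Consequently,
$$
\log S\{y,\tilde\theta(y)\}=\frac19\sum_aq_af_a^\top y-\mathrm{KL}\{q\|w(y)\}\le\Xi(y).
$$
Since $e^{|x|}\le2\cosh x$, we obtain
$$
\mathbb E\exp(|f_I^\top Y-v_I^\top\tilde\theta|/9)\le2e^{7k}.
$$
Given $I$, the variable $f_I^\top Y-v_I^\top\theta_I$ is normal, with absolute mean and variance at most one. Hence $\mathbb E\exp(|f_I^\top Y-v_I^\top\theta_I|/9)\le2.25$. Write
$$
\mathcal R_i(\hat\theta)=\mathbb E_{\mu_i}\exp\{|v_i^\top(\hat\theta-\theta_i)|/18\}.
$$
The Cauchy–Schwarz inequality gives
$$
\sum_i\pi_i\mathcal R_i(\tilde\theta)\le(4.5\,e^{7k})^{1/2}\le e^{4k}.\tag{B.1}
$$

*Step 2: finitely many constraints.* Fix $\mathcal I$. The vectors in $\mathbb R^{\mathcal I}$ that dominate $(\mathcal R_i(\hat\theta))_i$ for some estimator form a nonempty convex set. Suppose it contains no vector with all coordinates below $e^{5k}$. By separation, there is a probability vector $\pi'$ such that $\sum_i\pi_i'\mathcal R_i(\hat\theta)\ge e^{5k}$ whenever all the risks are finite.

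Apply (B.1) with $\pi$ equal to the average of $\pi'$ and the uniform distribution. This gives an estimator with finite risks and $\sum_i\pi_i'\mathcal R_i\le2e^{4k}<e^{5k}$, a contradiction. Thus any finitely many of the required inequalities can be satisfied together.

*Step 3: all constraints.* Fix $(\mu_0,\theta_0)\in\mathcal M$ and regard estimators as elements of $L^2\{N(\mu_0,I_J)\}$. Each required inequality defines a convex set. The set is closed by Fatou's lemma, since the Gaussian laws are mutually absolutely continuous. It is therefore weakly closed.

The inequalities at $(\mu_0,\theta_0)$ for a finite spanning set of contrasts define a bounded set, which is weakly compact. The finite intersection property completes the proof. ∎

Lemma B.2 is the key step. It shows that selection by the posterior has little effect on estimators of zero. A *posterior ratio* is a function of the form $\sum_{a\in A}w_a(y)/\sum_{a\in A'}w_a(y)$, with nonempty $A,A'\subset\mathcal A$.

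**Lemma B.2.** *For each $y$, let $P(\cdot\mid y)$ be a probability distribution on a finite set $\Omega$, such that each $P(\omega\mid y)$ is a product of $k$ posterior ratios. Let $\phi_\omega$ be nonrandom vectors with $\operatorname{bias}(0,\phi_\omega)\le k$ and $|\phi_\omega|\le k$. Then*
$$
U(y)=\sum_{\omega}P(\omega\mid y)\exp(\phi_\omega^\top y)
$$
*satisfies $\mathbb E_\mu U(Y)\le e^{3k^2}$ for all $(\mu,\theta)\in\mathcal M$.*

*Proof.* The posterior probability of $i$ is proportional to $\pi_i\exp(\mu_i^\top y-|\mu_i|^2/2)$. Replacing $y$ by $y+\phi_\omega$ multiplies this expression by $\exp(\mu_i^\top\phi_\omega)\in[e^{-k},e^k]$. Each posterior ratio therefore grows by a factor of at most $e^{2k}$, and
$$
P(\omega\mid y+\phi_\omega)\le e^{2k^2}P(\omega\mid y).
$$
By a Gaussian change of measure,
$$
\mathbb E_\mu\{P(\omega\mid Y)e^{\phi_\omega^\top Y}\}=e^{\phi_\omega^\top\mu+|\phi_\omega|^2/2}\,\mathbb E_\mu P(\omega\mid Y+\phi_\omega)\le e^{k+k^2/2+2k^2}\,\mathbb E_\mu P(\omega\mid Y).
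$$
Sum over $\omega$ and use $k\ge2$. ∎

**Lemma B.3.** *Fix $(\mu,\theta)\in\mathcal M$, and let $U$ be as in Lemma B.2. Let $M(y)=\max_\eta|\eta^\top(y-\mu)|$, where $\eta$ ranges over at most $N$ fixed vectors of norm at most one, and $\log(2N)\le k^3$. If*
$$
\Xi(y)\le4+\frac{\log_+U(y)}k+\frac{M(y)}{\sqrt k}\qquad\text{for all }y,\tag{B.2}
$$
*then $\mathbb E_\mu e^{\Xi(Y)}\le e^{7k}$.*

*Proof.* We have $\mathbb E_\mu\exp(k^{3/2}M)\le2Ne^{k^3/2}\le e^{3k^3/2}$. By Jensen's inequality,
$$
\mathbb E_\mu e^{2M/\sqrt k}\le e^{3k},\qquad \mathbb E_\mu\max(1,U)^{2/k}\le(2e^{3k^2})^{2/k}\le2e^{6k}.
$$
The Cauchy–Schwarz inequality gives $\mathbb E_\mu e^\Xi\le\sqrt2\,e^{4+4.5k}\le e^{7k}$. ∎

The last two lemmas serve the lower bounds. Lemma B.4 uses the vertices of a dual pair of Hanner polytopes (Hanner, 1956).

**Lemma B.4.** *Let $h\ge1$, $m=2^h$ and $d=m^2$. There are symmetric sets $\mathcal U_1,\mathcal U_2\subset\mathbb R^d$, whose elements have exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$, with the following properties.*

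*(a) $|u_1^\top u_2|=1/m$ for all $u_1\in\mathcal U_1$ and $u_2\in\mathcal U_2$.*

*(b) If $u,u'$ are independent and uniform on the same set $\mathcal U_r$, then*
$$
\mathbb E(uu^\top)=I_d/d,\qquad \mathbb E\exp(mh^{-1/2}u^\top u')\le3 .
$$

*Proof.* Index the coordinates by the leaves of a complete tree of depth $h$, in which the four children of each node form a $2\times2$ array. Starting from the root, retain one row of children at every retained node. The $m$ retained leaves, with arbitrary signs, define an element of $\mathcal U_1$. Retaining columns instead defines $\mathcal U_2$.

A row and a column share exactly one child. Two supports of different types therefore share exactly one leaf, which proves (a).

A uniform element is obtained from independent fair choices and signs. Each leaf is retained with probability $1/m$, so $\mathbb E(uu^\top)=I_d/d$.

The number $T$ of leaves shared by $u$ and $u'$ is the size of generation $h$ of a branching process with zero or two offspring, each with probability $1/2$. Given $T$, the variable $mu^\top u'$ is a sum of $T$ independent signs. Since $\cosh(h^{-1/2})\le1+1/h$, the exponential moment in (b) is at most
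$$
\mathbb E(1+1/h)^T=1+a_h,\qquad\text{where } a_0=1/h,\quad a_{i+1}=a_i+a_i^2/2 .
$$
Now $1/a_{i+1}=1/a_i-1/(2+a_i)\ge1/a_i-1/2$. Hence $a_h\le2/h\le2$. ∎

**Lemma B.5.** *Suppose Assumption 1 holds with $\sigma_j=1$ and $B_j=b$, and let $G>0$. Suppose that for each $j$ there is $\theta^{(j)}$ with $x_j^\top\theta^{(j)}=G$ and $|x_i^\top\theta^{(j)}|\le b$ for all $i\neq j$. If*
$$
e^{G^2}p\log(eJ)\le J/200,
$$
*then for every estimator, some $j$ and some $(\theta,\Delta)$ in the model satisfy $\mathbb P\{|x_j^\top(\hat\theta-\theta)|\ge G/2\}\ge2/5$.*

*Proof.* The law $\mathbb P_0=N(0,I_J)$ is allowed with $\theta=0$. The law $\mathbb P_j$ that shifts only coordinate $j$ by $G$ is allowed with $\theta=\theta^{(j)}$. Under $\mathbb P_0$, the likelihood ratios $\Lambda_j=\exp(G\hat\tau_j-G^2/2)$ are independent, with mean one and second moment $e^{G^2}$.

The sets $S_\vartheta=\{j:x_j^\top\vartheta>G/2\}$ form a class of Vapnik–Chervonenkis dimension at most $p$, so there are at most $(eJ)^p$ of them. Symmetrization and the maximal inequality for Rademacher sums give
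$$
\sum_j(\mathbb P_j-\mathbb P_0)(j\in S_{\hat\theta})\le\mathbb E_0\max_\vartheta\sum_{j\in S_\vartheta}(\Lambda_j-1)\le2\{2p\log(eJ)\,Je^{G^2}\}^{1/2}\le J/5 .
$$
For some $j$, therefore,
$$
\mathbb P_0(x_j^\top\hat\theta>G/2)+\mathbb P_j(x_j^\top\hat\theta\le G/2)\ge4/5,
$$
and one of the two terms is at least $2/5$. ∎

### B.2 Upper bounds

#### Proof of Theorems A.1 and 1

Let $k=\lceil2p^{1/3}\rceil$, and let $\mathcal V$ contain all unit pairs. Fix a finite system and $(\mu,\theta)\in\mathcal M$. We will verify (B.2).

*Step 1: a direct estimator for every contrast.* Define the norm
$$
\|v\|_k=\min_f\max\{\operatorname{bias}(v,f),\ \sqrt k\,|f|\}.
$$
Its unit ball contains a $1/2$-net $\mathcal N$ with at most $5^p$ points. For each $u\in\mathcal N$, choose $\eta_u$ with $|\eta_u|\le1$ and $\operatorname{bias}(u,\eta_u/\sqrt k)\le1$. Let
$$
M(y)=\max_{u\in\mathcal N}|\eta_u^\top(y-\mu)|,
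$$
and note that $\log(2\cdot5^p)\le k^3$.

For each $v$, fix an expansion $v=\|v\|_k\sum_{i\ge0}2^{-i}u_i$ with $u_i\in\mathcal N$. Put $g(v)=\|v\|_k\,k^{-1/2}\sum_{i\geq0}2^{-i}\eta_{u_i}$. Then
$$
\operatorname{bias}\{v,g(v)\}\le2\|v\|_k,\qquad |g(v)|\le2\|v\|_k,\tag{B.3}
$$
and, for all $y$,
$$
g(v)^\top y\le v^\top\theta+2\|v\|_k\{1+M(y)/\sqrt k\}.\tag{B.4}
$$

*Step 2: estimators of zero.* For $\omega=(a_1,\ldots,a_k)\in\mathcal A^k$, define
$$
P(\omega\mid y)=\prod_{l=1}^kw_{a_l}(y),\qquad v_\omega=\sum_{l=1}^kv_{a_l},\qquad f_\omega=\sum_{l=1}^kf_{a_l},
$$
$$
\beta_\omega=1+\frac{2\|v_\omega\|_k}k,\qquad\phi_\omega=\frac{f_\omega-g(v_\omega)}{\beta_\omega}.
$$
By (B.3), $\operatorname{bias}(0,\phi_\omega)\le k$ and $|\phi_\omega|\le k$. Let $U$ be the corresponding function in Lemma B.2.

*Step 3: sampling from a balanced vector.* Fix $y$ and a balanced $q$, and let $Q=q^{\otimes k}$. Put $\bar f=\sum_aq_af_a$. Since $q$ is balanced, $(0,\bar f)$ is a unit pair. Hence $\operatorname{bias}(v_\omega,f_\omega-k\bar f)\le2k$, and
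$$
\|v_\omega\|_k\le2k+\sqrt k\,|f_\omega-k\bar f|.
$$
Under $Q$, the vectors $f_{a_l}-\bar f$ are independent and centered. They have norm at most two and second moment at most one. For each $l$, therefore,
$$
\mathbb E_Q(|f_\omega-k\bar f|^2\mid a_l)\le k+3\le4k .
$$
It follows that
$$
\mathbb E_Q(\|v_\omega\|_k^2\mid a_l)\le(4k)^2,\qquad\mathbb E_Q(\beta_\omega^2\mid a_l)\le81.\tag{B.5}
$$

*Step 4: change of measure.* On the support of $Q$,
$$
\phi_\omega^\top y=\sum_{l=1}^k\log\frac{q_{a_l}}{w_{a_l}(y)}+\log U(y)+\log T_\omega,\qquad T_\omega=\frac{P(\omega\mid y)e^{\phi_\omega^\top y}}{Q(\omega)U(y)}.
$$
Since $\mathbb E_QT_\omega\le1$, we have $Q(\log T_\omega>x)\le e^{-x}$, and so $\mathbb E_Q(\log_+T_\omega)^2\le2$. Also,
$$
\sum_aq_a\log_+\frac{q_a}{w_a}=\mathrm{KL}(q\|w)+\sum_aq_a\log_+\frac{w_a}{q_a}\le\mathrm{KL}(q\|w)+1 .
$$
In the identity for $\phi_\omega^\top y$, bound each logarithm by its positive part, multiply by $\beta_\omega$, and average. By (B.5),
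$$
\mathbb E_Q\{f_\omega-g(v_\omega)\}^\top y\le9k\{\mathrm{KL}(q\|w)+1\}+9\log_+U+9\sqrt2 .
$$
By (B.4), (B.5) and $\mathbb E_Qv_\omega=0$,
$$
\mathbb E_Q\,g(v_\omega)^\top y\le8k(1+M/\sqrt k).
$$
Add these two bounds, use $\mathbb E_Qf_\omega=k\bar f$, and divide by $9k$. Since $U$ and $M$ do not depend on $q$, this proves (B.2).

*Step 5: conclusion.* Lemmas B.3 and B.1 now apply. For every $v\ne0$, the contrast $v/R_{\rm L}(v)$ belongs to a unit pair, and $5k\le15p^{1/3}$. This proves Theorem A.1 and Theorem 1(a).

By Markov's inequality, $|v^\top(\hat\theta-\theta)|/\{18R_{\rm L}(v)\}$ exceeds $15p^{1/3}+x$ with probability at most $e^{-x}$. This proves (c). It also shows that the risk is at most $18(15p^{1/3}+\sqrt2)R_{\rm L}(v)$, which with (1) proves (b). ∎

#### Proof of Theorem 3(a) and (b)

We replace independent sampling by a random walk, so that the sum of the $k$ contrasts takes at most $n^2$ values. The idea is related to the proof of the Moore bound by Alon et al. (2002).

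Rescale the outcomes so that $1.12\,\delta=1$. By (1), each pair with $R(s,t)\le\delta$ has linear weights $F$ with $\sum_jB_j|F_j|\le1$ and $\sum_j\sigma_j^2F_j^2\le1$. The constraint $\sum_jF_jx_j=v$ says that $F$ is a unit flow from $s$ to $t$. Let $\mathcal V$ consist of the corresponding unit pairs, and let $k=\lceil2(\log n)^{1/3}\rceil$.

Fix a finite system and $(\mu,\theta)\in\mathcal M$. Regard $a\in\mathcal A$ as an arc from $s$ to $t$ when $v_a$ is the contrast $\theta_s-\theta_t$. The reverse of each arc is also in $\mathcal A$. Let $\Omega$ be the set of walks $\omega=(a_1,\ldots,a_k)$, and define $v_\omega$ and $f_\omega$ as before.

Write $w^\circ(s)$ for the total weight of the arcs leaving $s$. Then
$$
P(\omega\mid y)=w_{a_1}\prod_{l=2}^k\frac{w_{a_l}}{w^\circ(\text{tail of }a_l)}
$$
is a probability distribution on $\Omega$ and a product of $k$ posterior ratios.

For each ordered pair $s\ne t$ joined by a walk in $\Omega$, fix one such walk, with flows $F^1,\ldots,F^k$. Give study $j$ the capacity $\max_l|F^l_j|$. A cut that separates $s$ from $t$ separates the ends of some arc of this walk, so its capacity is at least one. By the max-flow min-cut theorem, there is a unit flow $F$ from $s$ to $t$ with $|F_j|\le\max_l|F_j^l|$ for all $j$. Hence
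$$
\sum_jB_j|F_j|\le k,\qquad\sum_j\sigma_j^2F_j^2\le k .
$$
Put $g_{st}=(\sigma_jF_j)_j$, and $g_{ss}=0$. Let
$$
M(y)=\max_{s,t}|g_{st}^\top(y-\mu)|/\sqrt k ,
$$
and note that $\log(2n^2)\le k^3$. For any walk $\omega$ from $s$ to $t$, put $g_\omega=g_{st}$ and $\phi_\omega=(f_\omega-g_\omega)/2$. These vectors satisfy the conditions of Lemma B.2.

Fix $y$ and a balanced $q$. Under $q$, the head and the tail of an arc have the same law $q^\circ$. Define $Q$ like $P$, with $q$ in place of $w$. This walk is stationary, so each $a_l$ has law $q$, and
$$
\mathrm{KL}(Q\|P)=k\,\mathrm{KL}(q\|w)-(k-1)\,\mathrm{KL}(q^\circ\|w^\circ)\le k\,\mathrm{KL}(q\|w).
$$
Jensen's inequality gives $\mathbb E_Q\phi_\omega^\top y\le\mathrm{KL}(Q\|P)+\log U$. Since $\mathbb E_Qv_\omega=0$, we also have $\mathbb E_Qg_\omega^\top y\le k+\sqrt kM$. Therefore
$$
\sum_aq_af_a^\top y\le2\,\mathrm{KL}(q\|w)+\frac{2\log_+U}k+1+\frac M{\sqrt k},
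$$
which implies (B.2). Lemmas B.3 and B.1 give an estimator with risk at most $18(5k+\sqrt2)$ for each contrast in $\mathcal V$. This proves (a).

For (b), apply (a) with $\delta=(1+\kappa)B$, which covers every directly compared pair. By Minkowski's inequality along a shortest path, the risk for $(s,t)$ is at most
$$
C(1+\kappa)(\log n)^{1/3}B\operatorname{dist}(s,t),
$$
where $\operatorname{dist}$ is the graph distance. The two parameters $\theta_u=\pm B\{\operatorname{dist}(u,t)-\operatorname{dist}(n,t)\}$ are both compatible with all study means being zero. Hence $R(s,t)\ge B\operatorname{dist}(s,t)$, which proves (b). ∎

### B.3 Lower bounds

#### Proof of Theorem 2(a)

*Step 1: the design.* Take $h,m,d,\mathcal U_1,\mathcal U_2$ from Lemma B.4, and put
$$
L=\lceil8m\sqrt h\rceil,\qquad G=m/\sqrt L,\qquad B=(mL)^{-1/2}.
$$
The parameter consists of vectors $\theta_{\ell1},\theta_{\ell2}\in\mathbb R^d$ for $\ell=1,\ldots,L$. Block $\ell$ has two kinds of studies, all with bias bound $B$.

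- There are $d$ *primary* studies with variance one. They measure the coordinates of $\theta_{\ell1}+\theta_{\ell2}$. Write $W_\ell$ for their vector of estimates.
- For each $r\in\{1,2\}$ and $u\in\mathcal U_r$, one *auxiliary* study measures $m^{-1/2}u^\top\theta_{\ell r}$, with variance $\sigma_0^2\le1/m$.

Choose the largest $h$ with $2dL\le p$, so that $p\asymp m^3\sqrt h$ and $h\asymp\log p$. Give each remaining coordinate its own study with variance one and bias bound $B$. These coordinates and their biases will be zero throughout.

The bias level is $B(J^{-1}\sum_j\sigma_j^{-2})^{1/2}$. It is at most $L^{-1/2}$ when $\sigma_0^2=1/m$, and it tends to infinity as $\sigma_0\to0$. For large $p$, we can therefore choose $\sigma_0$ to make it equal to $b$.

*Step 2: the contrasts.* If $u\in\mathcal U_1$, estimate $u^\top\theta_{\ell1}$ by $\sqrt m$ times the auxiliary estimate for $u$. If $u\in\mathcal U_2$, estimate it by $u^\top W_\ell$ minus $\sqrt m$ times the auxiliary estimate for $u$. In both cases, the bias is at most $2/\sqrt L$ and the variance is at most two. Hence $R(v)\le\sqrt6$ for all contrasts of the forms
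$$
u^\top\theta_{\ell1}\qquad\text{and}\qquad L^{-1/2}\sum_{\ell=1}^Lu_\ell^\top\theta_{\ell1},\qquad u,u_\ell\in\mathcal U_1\cup\mathcal U_2.\tag{B.6}
$$
Let $\hat\theta$ be an estimator with risk at most $\rho<\infty$ for all these contrasts. We bound $\rho$ from below.

*Step 3: a prior on parameters and contrasts.* A *state* of block $\ell$ is a triple $(r,u,\alpha)$ with $u\in\mathcal U_r$ and $|\alpha|\le1$. It specifies
$$
\theta_{\ell r}=0,\qquad\theta_{\ell,3-r}=\alpha Gu .
$$
By Lemma B.4(a), each auxiliary study then measures a quantity of absolute value at most $m^{-3/2}G=B$. Choose its bias to cancel this quantity, and give the primary studies zero bias. Then $W_\ell\sim N(\alpha Gu,I_d)$, and the auxiliary estimates are pure noise. Moreover, $u^\top\theta_{\ell1}=\alpha G\,1\{r=2\}$.

We choose the law of $\alpha$ by polynomial duality, as in Lepski et al. (1999). Let $k=\lceil\log_2(3m\sqrt L)\rceil$. Bernstein's inequality states that $|H'(0)|\le k\max_{[-1,1]}|H|$ for every polynomial $H$ of degree at most $k$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-1,1]$, with total variation $\|\nu\|\le k$, such that
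$$
\int H\,d\nu=H'(0)\qquad\text{whenever }\deg H\le k.\tag{B.7}
$$

Draw the states of the blocks independently. In each block, take $r$ uniform on $\{1,2\}$, then $u$ uniform on $\mathcal U_r$, and independently $\alpha\sim|\nu|/\|\nu\|$. Let $\varepsilon$ be $(-1)^{r-1}$ times the sign of $\nu$ at $\alpha$. Define the random contrast
$$
v^\top\theta=L^{-1/2}\sum_\ell\varepsilon_\ell u_\ell^\top\theta_{\ell1},
$$
which has the form (B.6).

Let $A_\ell(w)$ be the mean of $\hat\theta_{\ell1}$ when $W_\ell$ is set to $w$ and all other data are drawn from their marginal law. Those data are independent of $W_\ell$ and the state of block $\ell$. With $Z\sim N(0,I_d)$ and an independent $u$ uniform on $\mathcal U_r$, put
$$
\psi_{\ell r}(\alpha)=\mathbb E\{u^\top A_\ell(\alpha Gu+Z)\}.
$$
Averaging over the prior and using $\int\alpha\,d\nu=1$ gives
$$
\rho\ge\mathbb E\{v^\top(\hat\theta-\theta)\}=\frac1{2\|\nu\|\sqrt L}\sum_{\ell=1}^L\Big\{G+\int(\psi_{\ell1}-\psi_{\ell2})\,d\nu\Big\}.\tag{B.8}
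$$

*Step 4: the integrals are negligible.* Set $\alpha=0$ in block $\ell$, so that $\theta_{\ell1}=0$, and draw the other blocks from the prior. Then $\mathbb E(u^\top\hat\theta_{\ell1})^2\le\rho^2$ for every $u\in\mathcal U_1$. Averaging over $u$ and applying Jensen's inequality gives
$$
\mathbb E|A_\ell(Z)|^2\le d\rho^2 .
$$

Let $\mathrm{He}_j$ denote the Hermite polynomials. For unit vectors $u,u'$, they satisfy
$$
e^{tu^\top Z-t^2/2}=\sum_{j\ge0}\frac{t^j}{j!}\mathrm{He}_j(u^\top Z)\ \text{ in }L^2,\qquad\mathbb E\{\mathrm{He}_j(u^\top Z)\,\mathrm{He}_j(u'^\top Z)\}=j!\,(u^\top u')^j .
$$
Hence $\psi_{\ell r}(\alpha)=\sum_{j\geq0}c_{jr}\alpha^j$, where
$$
c_{jr}=\frac{G^j}{j!}\,\mathbb E\big[A_\ell(Z)^\top\,\mathbb E_u\{u\,\mathrm{He}_j(u^\top Z)\}\big].
$$
By Lemma B.4(b), the linear coefficients agree:
$$
c_{11}=c_{12}=(G/d)\,\mathbb E\{Z^\top A_\ell(Z)\}.
$$

Put $\lambda=m/\sqrt h\ge1$, so that $G^2\le\lambda/8$. Lemma B.4(b) and symmetry give
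$$
\mathbb E|u^\top u'|^{j+1}\le6(j+1)!\,\lambda^{-j-1}.
$$
By the Cauchy–Schwarz inequality,
$$
c_{jr}^2\le d\rho^2\,\frac{G^{2j}}{j!}\,\mathbb E(u^\top u')^{j+1}\le6d\rho^2(j+1)8^{-j}\le(3m\rho\,2^{-j})^2 .
$$
By (B.7), the terms of degree at most $k$ contribute $c_{11}-c_{12}=0$ to the integral in (B.8). Therefore
$$
\Big|\int(\psi_{\ell1}-\psi_{\ell2})\,d\nu\Big|\le6m\rho\,2^{-k}\|\nu\| .
$$

*Step 5: conclusion.* Substitute into (B.8), and use $G\sqrt L=m$ and $\|\nu\|\le k$:
$$
\rho\ge\frac m{2k}-3m\sqrt L\,2^{-k}\rho\ge\frac m{2k}-\rho .
$$
Thus $K\ge m/(4\sqrt6\,k)$. Since $k\asymp\log p$ and $m\asymp p^{1/3}(\log p)^{-1/6}$, this proves the result. ∎

#### Proof of Theorem 2(b)

We use the nearly orthogonal design of Du et al. (2020). Let $J=\lfloor e^{\sqrt p}\rfloor$, and draw the $x_j$ independently and uniformly from $\{\pm p^{-1/2}\}^p$. By Hoeffding's inequality and a union bound, two events hold with probability tending to one. First, $|x_i^\top x_j|\le3p^{-1/4}$ for all $i\ne j$. Second, $\sum_jx_jx_j^\top$ is strictly diagonally dominant, so the $x_j$ span $\mathbb R^p$.

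Fix such a design. Let $G=\min(b,1)p^{1/4}/3$ and $\theta^{(j)}=Gx_j$. Since $G^2\le\sqrt p/9$, Lemma B.5 applies for large $p$. ∎

#### Proof of Theorem 3(c)

We use a graph of high degree without short cycles, following Erdős and Sachs (1963). Let
$$
\gamma=\lceil(\log n)^{1/3}\rceil,\qquad D=\lfloor(n/2)^{1/\gamma}\rfloor .
$$
Take an edge-maximal simple graph on $n$ vertices with degrees at most $D$ and no cycle of length at most $\gamma$. By maximality, any two vertices of degree below $D$ are within distance $\gamma-1$. There are therefore at most $D^\gamma\le n/2$ such vertices.

Connect the components by bridges, and place one study on each edge. Then $nD/4\le J\le n^2$, and there is still no cycle of length at most $\gamma$.

Let $\operatorname{dist}_j$ be the graph distance after edge $j$ is deleted, so that $\operatorname{dist}_j(s_j,t_j)\ge\gamma$. Put $G=\tfrac12\min(b,1)(\log n)^{1/3}$, and define
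$$
\theta^{(j)}_u=\min\{G,\ b\operatorname{dist}_j(u,t_j)\},
$$
shifted so that $\theta^{(j)}_n=0$. Then $x_j^\top\theta^{(j)}=G$ and $|x_i^\top\theta^{(j)}|\le b$ for $i\ne j$.

For large $n$, we have $\log D\ge\frac12(\log n)^{2/3}$, whereas $G^2\le\frac14(\log n)^{2/3}$. Hence
$$
e^{G^2}p\log(eJ)/J\le4e^{G^2}\log(en^2)/D\longrightarrow0,
$$
and Lemma B.5 applies. ∎

### B.4 Proof of Proposition 1

For the upper bound in (a), we follow Lattimore et al. (2020). By Kiefer and Wolfowitz (1960), there are finitely many $v_i$ with $R_{\rm L}(v_i)\le1$, and probabilities $\pi_i$, such that $\Gamma=\sum_i\pi_iv_iv_i^\top$ satisfies $v^\top\Gamma^{-1}v\le p$ whenever $R_{\rm L}(v)\le1$.

Let $T_i$ be the best linear estimator of $v_i^\top\theta$, and put $\hat\theta=\Gamma^{-1}\sum_i\pi_iv_iT_i$. If $R_{\rm L}(v)\le1$, then
$$
\operatorname{risk}(v^\top\hat\theta;v)\le\sum_i\pi_i|v^\top\Gamma^{-1}v_i|\le(v^\top\Gamma^{-1}v)^{1/2}\le\sqrt p .
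$$
Now use (1).

For the lower bound in (a), we may assume $p\ge 8$, since $K_{\rm L}\geq1$. Use the design and states from the proof of Theorem 2(a), with $L=1$, $G=m$ and $\sigma_0^2=1/m$. Then $p\asymp m^2$.

Let $\Psi$ be the coefficient matrix of $W_1$ in a linear estimator $\hat\theta_{11}$, and take $\alpha=1$. Averaged over $u\in\mathcal U_r$, the bias of $u^\top\hat\theta_{11}$ is $m\operatorname{tr}(\Psi)/d$ when $r=1$, and $m\operatorname{tr}(\Psi)/d-m$ when $r=2$. One of these has absolute value at least $m/2$, while $R(v)\le\sqrt6$.

For (b), let $T_i$ be the best linear estimator of the $i$th contrast $v_i^\top\theta$. Let $\hat\theta$ minimize
$$
\max_i\,|T_i-v_i^\top\vartheta|/R_{\rm L}(v_i)
$$
over $\vartheta$. Each $|v_i^\top(\hat\theta-\theta)|/R_{\rm L}(v_i)$ is at most twice the value of this criterion at $\theta$. That value is the largest absolute value of $N$ normal variables with absolute means and variances at most one. Its root mean square is at most $C\{\log(2N)\}^{1/2}$, and (1) completes the proof. ∎
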